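\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tX}{\boldsymbol{\mathcal{X}}}
\newcommand{\A}{\mathbf{A}}\newcommand{\C}{\mathbf{C}}
\newcommand{\E}{\mathbf{E}}\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\Q}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}\newcommand{\Om}{\mathbf{\Omega}}

\title{A SHORT PROOF OF THE ERROR BOUND FOR THE\\ SUBSAMPLED RANDOMIZED HOSVD}
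\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Tucker decomposition is a standard way of compressing multidimensional
data, but its classical computation requires matricizations as large as the
data themselves. The Sub-R-HOSVD of Iannacito, Portaro, Palitta, Arlandini, and
Brandoni avoids them by computing each factor matrix from a random sample of
fibers. Their main theorem bounds the expected error of this algorithm,
conditionally on a sampling event of high probability.

In this paper we give a short proof of that theorem. One triangle inequality
transfers the error of the ordinary randomized SVD from the sampled fibers to
the whole matricization. No fourth moments or correlated Gaussian matrices are
needed. With the same algorithm and the same event, we obtain a smaller bound,
whose square is linear rather than quadratic in the target ranks. The argument
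also closes a gap in the original treatment of the rank truncation.
\end{abstract}

\section{Introduction}\label{sec:intro}
Many large datasets are naturally stored as tensors, and the Tucker format is
one of the usual means of compressing them. It approximates
$\tX\in\R^{n_1\times\cdots\times n_d}$ by a small core tensor multiplied along
each mode $k$ by a factor matrix $\U_k\in\R^{n_k\times r_k}$. The higher-order
SVD (HOSVD)~\cite{HOSVD} takes $\U_k$ from the SVD of the $k$th matricization
of $\tX$. Its randomized variant, analyzed in~\cite{MSK}, uses the randomized
SVD~\cite{HMT} instead.

Iannacito, Portaro, Palitta, Arlandini, and Brandoni~\cite{IPPAB} recently
proposed Sub-R-HOSVD, which applies the randomized SVD to a uniform sample of
the columns of each matricization. Their main result~\cite[Theorem~3.4]{IPPAB}
states that, for an oversampling parameter $p\ge4$, the computed approximation
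$\widehat{\tX}$ satisfies
\begin{equation}\label{eq:original}
\Ex_{\mathfrak B}\|\tX-\widehat{\tX}\|_F\le
\Bigl(d+\sum_{k=1}^d 3^{3/2}\,
\frac{r_k(1+\eta_k)(r_k+p)}{(1-\delta_k)(p+1)}\Bigr)^{1/2}
\|\tX-\tX^\star\|_F .
\end{equation}
Here $\tX^\star$ is a best approximation of multilinear rank at most
$(r_1,\dots,r_d)$. The expectation is conditional on an event $\mathfrak B$,
recalled in section~\ref{sec:bounds}, on which $\delta_k$ and $\eta_k$ limit
the distortion caused by the sampling.

The proof in~\cite{IPPAB}, modeled on~\cite{PP}, is the only one we know of. It
treats the sampling matrix $\E$ and the Gaussian matrix $\Om$ as a single
sketch $\E\Om$, and inserts it in a structural bound from~\cite{ZSKA}. The
components of $\E\Om$ along the dominant and trailing singular vectors are in
general neither independent nor standard Gaussian. That proof therefore needs a
rank lemma, a Cauchy--Schwarz step to separate the two components, and two
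imported fourth-moment estimates, one of them for the pseudoinverse of a
correlated Gaussian matrix.

In this paper we keep the two random steps apart, and these ingredients become
unnecessary. The Gaussian step is an ordinary randomized SVD of the sample, and
the passage from the sample to the whole matricization is the one-line
deterministic inequality~\eqref{eq:key}. We obtain~\eqref{eq:original} with
$4+2r_k/(p-1)$ in place of $3^{3/2}r_k(r_k+p)/(p+1)$. The classical estimates
behind the error bound are proved in full. A matrix Chernoff inequality is
quoted only to estimate the probability of $\mathfrak B$, a step that we leave
as it is in~\cite{IPPAB}.

The devices we combine are known. The triangle inequality in~\eqref{eq:key} is
the one used to bound the projection of a low-rank matrix away from the
dominant subspace of a perturbation of it; see~\cite[Theorem~2]{LHZ} for a
refined bound of this kind. Pairing it with a lower bound for the sketch on one
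subspace and an upper bound on one residual is familiar from sketched
regression~\cite{DDHKM}. One-sided hypotheses of this type are studied
systematically in~\cite{CEMT}, and they give a constant-factor guarantee for
randomized Tucker compression in~\cite[Theorem~15.2]{EKN}. Our contribution is
to use these devices to reduce~\eqref{eq:original} to the classical Gaussian
estimate.

The paper is laid out as follows. Section~\ref{sec:prelim} fixes the notation
and treats the randomized SVD. Section~\ref{sec:tucker} recalls the Tucker
approximation and Sub-R-HOSVD (section~\ref{sec:alg}), and then proves the
error bound (section~\ref{sec:bounds}). Section~\ref{sec:concl} contains our
conclusions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\|\cdot\|_F$ for the Frobenius norm, $\sigma_i(\C)$ for the $i$th
largest singular value of $\C$, and $\C^\dagger$ for its pseudoinverse. A
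Gaussian matrix has independent $N(0,1)$ entries. If $\C\in\R^{\ell\times s}$
and $\A$ has $\ell$ columns, then
\begin{equation}\label{eq:sv}
\|\A\C\|_F\le\sigma_1(\C)\|\A\|_F
\qquad\text{and, if }\ell\le s,\qquad
\|\A\C\|_F\ge\sigma_\ell(\C)\|\A\|_F .
\end{equation}
We also use the Eckart--Young theorem: projecting a matrix onto its $r$
dominant left singular vectors gives a best approximation of rank at most $r$
in the Frobenius norm.

\subsection{Tensor basics}
Let $n_{\ne k}=\prod_{j\ne k}n_j$. The matricization
$\X^{(k)}\in\R^{n_k\times n_{\ne k}}$ has the mode-$k$ fibers of $\tX$ as its
columns, so that $\|\X^{(k)}\|_F=\|\tX\|_F$. The ranks of
$\X^{(1)},\dots,\X^{(d)}$ form the multilinear rank of $\tX$. The product
$\tX\times_k\A$ is the tensor whose mode-$k$ matricization is $\A\X^{(k)}$.
Products along different modes commute.

\subsection{Randomized range-finder}
Let $\Y\in\R^{n\times s}$, $1\le r\le s$, $p\ge2$, and $r+p\le n$, and let
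$\Om\in\R^{s\times(r+p)}$ be Gaussian. The randomized SVD computes the
orthonormal factor $\Q\in\R^{n\times(r+p)}$ of a thin QR factorization of
$\Y\Om$, collects $r$ dominant left singular vectors of $\Q^T\Y$ in $\W$, and
returns
\[
\U=\operatorname{rsvd}(\Y,\Om):=\Q\W\in\R^{n\times r}.
\]
If $\Q$ or $\W$ is not unique, any measurable choice is allowed.

The next lemma is the known rank-$r$ version of~\cite[Theorem~10.5]{HMT};
see~\cite{ZSKA} and~\cite[Theorem~2.4]{MSK}. We include its proof, which uses a
comparison matrix as in~\cite{BDM} and the moment computation of~\cite{HMT}.

\begin{lemma}\label{lem:rsvd}
For every fixed $\bL\in\R^{n\times s}$ of rank at most $r$,
\[
\Ex\|\Y-\U\U^T\Y\|_F^2\le\Bigl(1+\frac r{p-1}\Bigr)\|\Y-\bL\|_F^2 .
\]
\end{lemma}

\begin{proof}
Choose an orthogonal matrix $[\Z_1,\Z_2]$ with $\Z_1\in\R^{s\times r}$ and
$\bL\Z_2=0$, and set $\Y_i=\Y\Z_i$ and $\G_i=\Z_i^T\Om$. Then
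$\|\Y_2\|_F\le\|\Y-\bL\|_F$ and $\Y\Om=\Y_1\G_1+\Y_2\G_2$. The matrices $\G_1$
and $\G_2$ are independent and Gaussian, and $\G_1\G_1^\dagger=\I$ almost
surely.

Since $\|\Y-\Q\C\|_F^2=\|\Y-\Q\Q^T\Y\|_F^2+\|\Q^T\Y-\C\|_F^2$, the
Eckart--Young theorem shows that $\U\U^T\Y$ is closest to $\Y$ among the
matrices of rank at most $r$ with columns in $\operatorname{Range}(\Q)$. One
such matrix is $\Y\Om\G_1^\dagger\Z_1^T=(\Y_1+\Y_2\G_2\G_1^\dagger)\Z_1^T$.
Subtracting it from $\Y=\Y_1\Z_1^T+\Y_2\Z_2^T$ gives
\[
\|\Y-\U\U^T\Y\|_F^2\le\|\Y_2\|_F^2+\|\Y_2\G_2\G_1^\dagger\|_F^2 .
\]
The entries of $\G_2$ are centered and uncorrelated with unit variance, so the
mean of the last term over $\G_2$ is $\|\Y_2\|_F^2\|\G_1^\dagger\|_F^2$.
Finally, $\|\G_1^\dagger\|_F^2$ is the trace of $(\G_1\G_1^T)^{-1}$. The $i$th
diagonal entry of this matrix is the reciprocal of the squared distance from
the $i$th row of $\G_1$ to the span of the other $r-1$ rows. That squared
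distance is chi-square with $p+1$ degrees of freedom, so its reciprocal has
mean $1/(p-1)$. Hence $\Ex\|\G_1^\dagger\|_F^2=r/(p-1)$.
\end{proof}

\section{The Tucker decomposition}\label{sec:tucker}
Matrices $\U_k\in\R^{n_k\times r_k}$ with orthonormal columns determine the
core tensor $\tX\times_1\U_1^T\cdots\times_d\U_d^T$ and the Tucker
approximation
\begin{equation}\label{eq:tucker}
\widehat{\tX}=\tX\times_1\U_1\U_1^T\cdots\times_d\U_d\U_d^T .
\end{equation}
As is well known~\cite[Theorem~5.1]{VVM}, its error can be bounded mode by
mode:
\begin{equation}\label{eq:modes}
\|\tX-\widehat{\tX}\|_F^2\le\sum_{k=1}^d\|\X^{(k)}-\U_k\U_k^T\X^{(k)}\|_F^2 .
\end{equation}
Indeed, the maps $\Pi_k:\tX\mapsto\tX\times_k\U_k\U_k^T$ are commuting
orthogonal projectors. In a common orthonormal eigenbasis, the inequality
$I-\Pi_1\cdots\Pi_d\preceq\sum_k(I-\Pi_k)$ reduces to
$1-t_1\cdots t_d\le\sum_k(1-t_k)$ for $t_k\in\{0,1\}$. Evaluating the two
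quadratic forms at $\tX$ gives~\eqref{eq:modes}.

\subsection{Subsampled randomized HOSVD}\label{sec:alg}
Fix target ranks $r_k\ge1$, an oversampling parameter $p\ge2$, and sample sizes
$s_k$ such that
\[
r_k+p\le\min\{n_k,n_{\ne k}\},\qquad r_k\le s_k\le n_{\ne k}.
\]
For each mode $k$, Sub-R-HOSVD~\cite[Algorithm~3.1]{IPPAB} draws a sampling
matrix $\E_k\in\R^{n_{\ne k}\times s_k}$, whose columns are chosen uniformly
without replacement from those of the identity, and a Gaussian matrix
$\Om_k\in\R^{s_k\times(r_k+p)}$. These $2d$ matrices are independent. The
algorithm sets
\[
\U_k=\operatorname{rsvd}(\X^{(k)}\E_k,\Om_k)
\]
and returns~\eqref{eq:tucker} in factored form. Notice that both the
range-finder and the truncation to rank $r_k$ see only the sampled fibers
$\X^{(k)}\E_k$.

\subsection{Error bounds}\label{sec:bounds}
We begin with a single mode and drop the index $k$. Let $\X\in\R^{n\times m}$
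be the matricization and let $q=\min\{n,m\}-r$. In a thin SVD of $\X$, let
$\V_1\in\R^{m\times r}$ contain the dominant right singular vectors and
$\V_2\in\R^{m\times q}$ the remaining ones. Then
\[
\X=\X_1+\X_2,\qquad \X_i:=\X\V_i\V_i^T,
\]
and $\X_1$ is a best approximation of $\X$ of rank at most $r$. Given
$\delta\in[0,1)$ and $\eta\ge0$, the event used in~\cite{IPPAB} for the
sampling matrix $\E\in\R^{m\times s}$ is
\begin{equation}\label{eq:B}
B=\Bigl\{\sigma_r(\V_1^T\E)^2\ge(1-\delta)\frac sm
\quad\text{and}\quad
\sigma_1(\V_2^T\E)^2\le(1+\eta)\frac sm\Bigr\}.
\end{equation}
Its probability is governed by the scaled coherences
$M_i=m\max_j\|\V_i^T\mathbf e_j\|_2^2$, where
$\mathbf e_1,\dots,\mathbf e_m$ is the canonical basis of $\R^m$. The following
estimate is due to Tropp~\cite[Lemma~3.4]{Tropp} and is the one used
in~\cite{IPPAB}. It plays no role in bounding the error.

\begin{lemma}\label{lem:prob}
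Let $\varphi(t)=e^t/(1+t)^{1+t}$. The event $B$ fails with probability at most
\[
f:=r\,\varphi(-\delta)^{s/M_1}+q\,\varphi(\eta)^{s/M_2}.
\]
\end{lemma}

\begin{proof}
Consider a finite family of positive semidefinite $\ell\times\ell$ matrices
with spectral norms at most $\mu$ and average $a\I$. Let $\bS$ be the sum of
$s$ of them, drawn uniformly without replacement. The matrix Chernoff
inequality~\cite[Theorem~2.2]{Tropp} states that
\[
\Prob\{\lambda_{\min}(\bS)\le(1-\delta)sa\}\le\ell\,\varphi(-\delta)^{sa/\mu},
\qquad
\Prob\{\lambda_{\max}(\bS)\ge(1+\eta)sa\}\le\ell\,\varphi(\eta)^{sa/\mu}.
\]
For the family $\V_i^T\mathbf e_j\mathbf e_j^T\V_i$, $j=1,\dots,m$, we have
$a=1/m$, $\mu=M_i/m$, and $\bS=\V_i^T\E\E^T\V_i$. Add the first bound for $i=1$
to the second bound for $i=2$.
\end{proof}

We now come to the main step, in which $\E$ is an arbitrary fixed matrix and
only $\Om$ is random.

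\begin{theorem}\label{thm:matrix}
Let $\E\in\R^{m\times s}$ satisfy $\sigma:=\sigma_r(\V_1^T\E)>0$, and let
$\U=\operatorname{rsvd}(\X\E,\Om)$. Then
\begin{equation}\label{eq:matrix}
\Ex\|\X-\U\U^T\X\|_F^2\le
\|\X_2\|_F^2+\Bigl(4+\frac{2r}{p-1}\Bigr)\frac{\|\X_2\E\|_F^2}{\sigma^2}.
\end{equation}
\end{theorem}

\begin{proof}
Put $\bP=\I-\U\U^T$ and $\Y=\X\E$. Applying~\eqref{eq:sv} to
$\bP\X_1\E=(\bP\X\V_1)(\V_1^T\E)$, and then the triangle inequality to
$\X_1\E=\Y-\X_2\E$, we get
\begin{equation}\label{eq:key}
\sigma\|\bP\X_1\|_F\le\|\bP\X_1\E\|_F\le\|\bP\Y\|_F+\|\X_2\E\|_F .
\end{equation}
The rows of $\X_1$ are orthogonal to those of $\X_2$, so
\[
\|\bP\X\|_F^2=\|\bP\X_2\|_F^2+\|\bP\X_1\|_F^2
\le\|\X_2\|_F^2+\frac2{\sigma^2}\bigl(\|\bP\Y\|_F^2+\|\X_2\E\|_F^2\bigr).
\]
Lemma~\ref{lem:rsvd} with $\bL=\X_1\E$ gives
$\Ex\|\bP\Y\|_F^2\le(1+\frac r{p-1})\|\X_2\E\|_F^2$, and~\eqref{eq:matrix}
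follows.
\end{proof}

It remains to add up the modes. Let $B_k$ be the event~\eqref{eq:B} for
$\X^{(k)}$ and $\E_k$, with parameters $\delta_k\in[0,1)$ and $\eta_k\ge0$. Let
$f_k$ be the corresponding bound in Lemma~\ref{lem:prob}, and set
$\mathfrak B=B_1\cap\dots\cap B_d$. We write $\Ex_{\mathfrak B}$ for the
expectation conditional on $\mathfrak B$, which presupposes
$\Prob(\mathfrak B)>0$.

\begin{theorem}\label{thm:main}
Let $\widehat{\tX}$ be computed by Sub-R-HOSVD with parameters as in
section~\ref{sec:alg}, and let $\tX^\star$ be a best approximation of $\tX$ of
multilinear rank at most $(r_1,\dots,r_d)$. Then
\begin{equation}\label{eq:main}
\Ex_{\mathfrak B}\|\tX-\widehat{\tX}\|_F\le
\Bigl(d+\sum_{k=1}^d\Bigl(4+\frac{2r_k}{p-1}\Bigr)
\frac{1+\eta_k}{1-\delta_k}\Bigr)^{1/2}\|\tX-\tX^\star\|_F .
\end{equation}
In particular, \eqref{eq:original} holds for $p\ge4$. Moreover,
$\Prob(\mathfrak B)\ge\prod_k(1-f_k)$ whenever all $f_k<1$.
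\end{theorem}

\begin{proof}
Fix $\E_1,\dots,\E_d$ for which $\mathfrak B$ holds. By independence, the
matrices $\Om_k$ remain Gaussian. In each mode, \eqref{eq:sv} applied to
$\X_2\E=(\X\V_2)(\V_2^T\E)$ and the definition~\eqref{eq:B} give
\[
\frac{\|\X_2^{(k)}\E_k\|_F^2}{\sigma_{r_k}\bigl((\V_1^{(k)})^T\E_k\bigr)^2}
\le\frac{1+\eta_k}{1-\delta_k}\,\|\X_2^{(k)}\|_F^2 .
\]
Also, $\|\X_2^{(k)}\|_F\le\|\tX-\tX^\star\|_F$, because the mode-$k$
matricization of $\tX^\star$ has rank at most $r_k$. Hence, by~\eqref{eq:modes}
and Theorem~\ref{thm:matrix}, the mean of $\|\tX-\widehat{\tX}\|_F^2$ over the
$\Om_k$ is at most the square of the right-hand side of~\eqref{eq:main}.
Averaging over the samples in $\mathfrak B$ and applying Jensen's inequality
proves~\eqref{eq:main}.

For $p\ge4$, the bound~\eqref{eq:original} follows from
\[
4+\frac{2r_k}{p-1}\le5r_k\le3^{3/2}\,\frac{r_k(r_k+p)}{p+1}.
\]
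The last claim follows from Lemma~\ref{lem:prob} and the independence of the
events $B_k$.
\end{proof}

The probability estimate stated in~\cite{IPPAB} is contained in
Theorem~\ref{thm:main}. There one takes
$s\ge\max\{\alpha_1M_1\log r,\ \alpha_2M_2\log q\}$ in each mode. Since
$\varphi\le1$, the two exponents in $f$ may then be replaced by
$\alpha_1\log r$ and $\alpha_2\log q$, and
$\prod_k(1-f_k)\ge\exp\bigl(-\sum_kf_k/(1-f_k)\bigr)$.

We close with two remarks, neither of which is needed for the proof.

\begin{remark}\label{rem:onesided}
The condition on $\V_2$ can be dropped, in the spirit of~\cite{CEMT}. Let $A$
be the event defined by the first inequality in~\eqref{eq:B} alone. Each column
is drawn with probability $s/m$, so
\[
\Ex_A\|\X_2\E\|_F^2\le\frac{\Ex\|\X_2\E\|_F^2}{\Prob(A)}
=\frac sm\,\frac{\|\X_2\|_F^2}{\Prob(A)}.
\]
Using this in~\eqref{eq:matrix}, together with the independence of the modes,
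gives~\eqref{eq:main} with $A_1\cap\dots\cap A_d$ in place of $\mathfrak B$ and
$1/\Prob(A_k)$ in place of $1+\eta_k$. Since
$\Prob(A)\ge1-r\varphi(-\delta)^{s/M_1}$, the sample size can be chosen without
reference to $M_2$, which is always at least $q$.
\end{remark}

\begin{remark}\label{rem:gap}
In our notation, the proof of~\cite[Theorem~3.3]{IPPAB} starts from
\begin{equation}\label{eq:gap}
\Ex_B\|\X-\U\U^T\X\|_F^2\le
\|\X_2\|_F^2+\Ex_B\|\X_2\E\Om(\V_1^T\E\Om)^\dagger\|_F^2 .
\end{equation}
This is the standard estimate when $\W$ is computed from $\Q^T\X$. The
algorithm computes $\W$ from $\Q^T\X\E$, and then~\eqref{eq:gap} can fail. Take
$r=2$, $p=41$, $n=43$, $m=2s$ with $s$ large, $\delta=0$, and $\eta=1$. Let
$\X$ vanish outside the leading block
\[
\begin{bmatrix}3&0&0&0\\0&2&2&0\\0&0&0&\sqrt5\end{bmatrix}.
\]
Let $j$ count how many of columns $2$ and $3$ are drawn. The event $B$ says
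that column $1$ is drawn and $j\ge1$. Since $\X\E$ has rank at most $3$, the
matrix $\U$ almost surely spans its dominant left singular subspace. On $B$,
the squared error is thus $8$ if $j=1$ and column $4$ is drawn, and $5$
otherwise. The first case has conditional probability tending to $1/3$ as
$s\to\infty$, so the left-hand side of~\eqref{eq:gap} tends to $6$.

On the other hand, for fixed $\E$ in $B$ we have
$\V_1^T\E\Om=\operatorname{diag}(1,\sqrt{j/2})\,\G$ with $\G$ Gaussian. The only
possibly nonzero row of $\X_2\E\Om$ is $\sqrt5$ times a Gaussian row
independent of $\G$. The right-hand side is therefore at most
$5+10\,\Ex\|\G^\dagger\|_F^2=11/2$. Our proof is not affected by this issue,
because~\eqref{eq:key} holds for every orthogonal projector $\bP$.
\end{remark}

\section{Conclusions}\label{sec:concl}
The error bound for Sub-R-HOSVD follows from the classical estimate for the
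randomized SVD, applied to the sampled fibers, and one triangle inequality.
This argument covers the truncation that the algorithm performs, allows every
$p\ge2$, and lowers the constant. We do not claim that the new constant is
optimal. Since~\eqref{eq:key} does not depend on how $\U$ is obtained, it gives
a similar guarantee for any other quasi-optimal low-rank method applied to the
sample.

\begin{thebibliography}{99}

\bibitem{BDM}
C.~Boutsidis, P.~Drineas, and M.~Magdon-Ismail,
\emph{Near-optimal column-based matrix reconstruction},
SIAM J. Comput., 43 (2014), pp.~687--717.

\bibitem{CEMT}
C.~Cama\~no, E.~N. Epperly, R.~A. Meyer, and J.~A. Tropp,
\emph{Faster linear algebra algorithms with structured random matrices},
arXiv:2508.21189, 2025.

\bibitem{DDHKM}
A.~Dasgupta, P.~Drineas, B.~Harb, R.~Kumar, and M.~W. Mahoney,
\emph{Sampling algorithms and coresets for $\ell_p$ regression},
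SIAM J. Comput., 38 (2009), pp.~2060--2078.

\bibitem{HOSVD}
L.~De~Lathauwer, B.~De~Moor, and J.~Vandewalle,
\emph{A multilinear singular value decomposition},
SIAM J. Matrix Anal. Appl., 21 (2000), pp.~1253--1278.

\bibitem{EKN}
E.~N.~W. Epperly, D.~Kressner, and Y.~Nakatsukasa,
\emph{Randomized algorithms in numerical linear algebra for scientific
computing}, arXiv:2610.38157, 2026.

\bibitem{HMT}
N.~Halko, P.-G. Martinsson, and J.~A. Tropp,
\emph{Finding structure with randomness: Probabilistic algorithms for
constructing approximate matrix decompositions},
SIAM Rev., 53 (2011), pp.~217--288.

\bibitem{IPPAB}
M.~Iannacito, S.~Portaro, D.~Palitta, C.~Arlandini, and D.~Brandoni,
\emph{A practical mode-parallel implementation of the (H-)Tucker decomposition
via randomization}, arXiv:2603.21379, 2026.

\bibitem{LHZ}
Y.~Luo, R.~Han, and A.~R. Zhang,
\emph{A Schatten-$q$ low-rank matrix perturbation analysis via perturbation
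projection error bound}, Linear Algebra Appl., 630 (2021), pp.~225--240.

\bibitem{MSK}
R.~Minster, A.~K. Saibaba, and M.~E. Kilmer,
\emph{Randomized algorithms for low-rank tensor decompositions in the Tucker
format}, SIAM J. Math. Data Sci., 2 (2020), pp.~189--215. Numbering as in
arXiv:1905.07311.

\bibitem{PP}
D.~Palitta and S.~Portaro,
\emph{Row-aware randomized SVD with applications}, arXiv:2408.04503, 2024.

\bibitem{Tropp}
J.~A. Tropp,
\emph{Improved analysis of the subsampled randomized Hadamard transform},
Adv. Adapt. Data Anal., 3 (2011), pp.~115--126.

\bibitem{VVM}
N.~Vannieuwenhoven, R.~Vandebril, and K.~Meerbergen,
\emph{A new truncation strategy for the higher-order singular value
decomposition}, SIAM J. Sci. Comput., 34 (2012), pp.~A1027--A1052.

\bibitem{ZSKA}
J.~Zhang, A.~K. Saibaba, M.~E. Kilmer, and S.~Aeron,
\emph{A randomized tensor singular value decomposition based on the t-product},
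Numer. Linear Algebra Appl., 25 (2018), e2179.

\end{thebibliography}
\end{document}
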